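# In-place matrix–vector multiplication is as hard as matrix multiplication in the algebraic model

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplying an $n\times n$ matrix $A$ by a vector $x$ takes $O(n^2)$ operations, but the known way to write the product over $x$ with little extra memory is to factor $A$. We prove that this cost is inherent. Let $T(n,s)$ be the number of operations that an algebraic algorithm needs to replace $x$ by $Ax$ with $s$ extra registers, when it may overwrite $A$ but must restore it, and let $\omega$ be the exponent of matrix multiplication. In characteristic zero, for all $s$ between an absolute constant and $n$, we show that $T(n,s)$ is $\Omega(n^2+(n-s)^\omega)$ and $O(n^2+(n-s)^\tau)$ for every $\tau>\omega$. Over any infinite field it is $\Omega(n^\omega/s)$, so that the in-place product has exponent exactly $\omega$.

When $A$ is read-only and $s\le n^{1-\delta}$, we prove a lower bound $\Omega(n^2\log n)$ over infinite fields, whatever the value of $\omega$. In characteristic zero and over finite fields of polynomial size, we also show that the read-only problem can be solved in polynomial time with $O(1)$ extra field elements and $O(\log n)$ bits.

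## 1. Introduction

The product of an $n\times n$ matrix $A$ by a vector $x$ costs $2n^2$ field operations if $n$ fresh memory cells are available for the result. Suppose instead that the result must replace $x$, and that $A$ must be intact at the end. Jeannerod, Pernet and Storjohann (2013), hereafter JPS, met this operation, with a matrix in the role of $x$, as the source of temporary storage in Gauss–Jordan elimination. Their routine `InPlaceMM` avoids the temporary. It factors $A=CUP$ on the storage of $A$, applies the factors one at a time, and multiplies them back together. For a single vector this raises the cost from $n^2$ to $n^\omega$.

Experience suggests that such a loss should be avoidable. Strassen–Winograd multiplication (Boyer et al., 2009), polynomial multiplication (Giorgi et al., 2019) and the accumulation of arbitrary bilinear formulae (Dumas and Grenet, 2024) all have versions with constant extra space and the same exponent. For a fixed matrix, $x\leftarrow Ax$ is a sequence of at most $2n-1$ linear assignments (Burckel et al., 2014), although finding their coefficients requires an elimination.

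The classical lower bounds do not settle the matter. The time–space tradeoffs of Abrahamson (1991) assume read-only inputs and write-only outputs, and bounds of that kind can fail once occupied memory may be overwritten (Morrison Orozco et al., 2026). In the Boolean setting, Cook et al. (2025) show that a permutation computed in place can be inverted on average, and they derive lower bounds from cryptographic assumptions. We know of no earlier tight superlinear tradeoff for an algebraic problem whose whole input is writable.

This article determines the cost of overwriting $x$. Let $T(n,s)$ be the least cost of an algebraic algorithm that turns $(A,x)$ into $(A,Ax)$ using $s$ further registers. All registers are writable, and divisions and tests are allowed. The model is described in Section 1.1.

**Theorem 1.** *There are absolute constants $c>0$ and $s_0\ge1$ with the following property. Let $F$ be an infinite field, let $\omega$ be its exponent of matrix multiplication, and let $s_0\le s\le n$.*

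1. *For every $\tau>\omega$, $T(n,s)=O(n^2+(n-s)^\tau)$.*
2. *If $F$ has characteristic zero, then $T(n,s)\ge c\,(n^2+(n-s)^\omega)$.*
3. *In every characteristic, $T(n,s)\ge c\,n^\omega/s$.*

Thus the approach of `InPlaceMM` has the optimal exponent even for one vector. An in-place product in $n^{2+o(1)}$ operations exists if and only if $\omega=2$. In characteristic zero, even $0.99\,n$ extra registers do not lower the exponent.

When $A$ cannot be written at all, working in place is more expensive regardless of $\omega$.

**Theorem 2.** *Let $F$ be infinite and fix $0<\delta\le1$. An algebraic algorithm that replaces $x$ by $Ax$, with $A$ read-only and at most $n^{1-\delta}$ extra registers, has cost at least $(\delta/8-o(1))\,n^2\log_2n$.*

It is not obvious that the read-only problem can be solved in place in polynomial time. Cook et al. (2025, Theorem 1.7) solve it with the help of an additional catalytic memory of polynomial size, that is, a memory with arbitrary contents that must be restored. We remove this memory by making the elimination fit inside $x$.

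**Theorem 3.** *Let $F$ have characteristic zero, or be finite with $n^{O(1)}$ elements, and let $A$ be read-only. Field operations are counted at unit cost.*

1. *A deterministic polynomial-time algorithm replaces $x$ by $Ax$, or by $A^{-1}x$ if $A$ is invertible, using $O(1)$ further field elements and $O(\log n)$ bits.*
2. *If $F$ has characteristic zero or at least $n^\delta$ elements for a fixed $\delta>0$, then the characteristic polynomial, the rank profile and a CUP decomposition of $A$ can be output in deterministic polynomial time with $O(n/\log n)$ field elements of workspace and $O(\log n)$ bits.*

The standard small-space methods store at least one full vector (Berkowitz, 1984; Chistov, 1985; Wiedemann, 1986). Chakraborty et al. (2026) compute determinants in nearly linear catalytic space, and reach sublinear space for matrix powers with exponent up to $2^{\Theta(\sqrt{\log n})}$.

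The main new ingredient is an obstruction at singular matrices. The map $(A,x)\mapsto(A,Ax)$ loses information there, and a program can lose only one dimension per instruction. A second-order expansion at the first loss shows that a program with $s$ extra registers must divide by zero on every matrix of corank $s+2$. One of its divisors therefore tests the rank, and Andrews (2022) has shown that such polynomials are as hard as matrix multiplication.

### 1.1. Notation and definitions

**Definition 1.** An *instruction* has the form $z\leftarrow u\circ v$, where $z$ is a register and $\circ\in\{+,-,\times,/\}$. Each of $u,v$ is a register, a constant of $F$ or a read-only input. An *algebraic algorithm* is, for each $n$, a finite tree of instructions and tests for zero. Its *cost* is the largest number of instructions and tests on a path. The writable inputs occupy $N$ registers, and $s$ *extra registers* start at zero. The result must end in the first $N$ registers.

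Indices, permutations and recursion stacks belong to the control flow and are not charged. This follows JPS and only strengthens our lower bounds. Theorem 3 concerns uniform algorithms and does count such data.

Over an infinite field, all inputs outside some hypersurface follow the same path of the tree. Dropping the tests on this path gives a *straight-line program*. Its register contents are rational functions of the inputs, it never divides by the zero function, and its output is correct as an identity of rational functions. We prove our lower bounds for such programs. A straight-line program *runs at* a point if executing it on that point causes no division by zero.

We write $\underline R(m)$ for the border rank of $m\times m$ matrix multiplication. The *corank* of $A$ is $n-\operatorname{rank}A$.

### 1.2. Organization of the article

Section 2 recalls the results that we use. Section 3 treats a writable matrix and proves Theorem 1. Section 4 treats a read-only matrix and proves Theorems 2 and 3. Section 5 compares the bounds and describes their limits, and Section 6 concludes.

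## 2. Review of the tools

Fix $\tau$ with $\omega<\tau\le3$.

**Fact 1** (Dumas and Grenet, 2024). For disjoint writable $m\times m$ blocks, $C\leftarrow C\pm AB$ can be performed in $O(m^\tau)$ operations with $O(1)$ extra registers, restoring $A$ and $B$.

The method starts from any recursive bilinear algorithm. Before each recursive product, invertible block operations form its two operands inside $A$ and $B$, and transform $C$ so that only one block has to be updated. They are undone after the call. Splitting rectangular operands into square blocks whose orders are powers of two gives the cost $O(abc\min(a,b,c)^{\tau-3})$ for the format $a\times b\times c$.

**Fact 2** (JPS, Sections 3.3 and 4.2). Algorithm `CUP` overwrites any $m\times m$ matrix with the factors of a decomposition $CUP$. Here $P$ is a permutation matrix, $U$ is unit upper triangular, and $C$ is in column echelon form, hence lower triangular. With the products of Fact 1, it uses $O(m^\tau)$ operations and $O(1)$ extra registers.

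Each step of this algorithm moves entries, divides a row by a pivot that stays in memory, or accumulates a product. Each step can therefore be undone at the same cost.

**Fact 3** (Bini, 1980; see Bürgisser et al., 1997, Chapter 15). For $m\ge2$, $\underline R(m)\ge m^\omega$.

**Fact 4** (Andrews, 2022, Lemma 2.12 and Section 3, building on Andrews and Forbes, 2022). Let $F$ have characteristic zero and let $4\le r\le n$. A division-free circuit that computes a nonzero polynomial vanishing on all $n\times n$ matrices of rank less than $r$ has $\Omega(\underline R(\lfloor r/4\rfloor))$ multiplication gates. The implied constant is absolute.

**Fact 5** (Baur and Strassen, 1983; Strassen, 1973). Let a straight-line program over an infinite field compute a rational function $h(X,Y,Z)$ of three groups of variables. Suppose that it runs at the origin and has $L$ multiplications and divisions, not counting multiplications by constants. Then the trilinear part of the Taylor expansion of $h$ has tensor rank $O(L)$.

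Indeed, the derivatives with respect to $Z$ cost $O(L)$ such operations. At $Z=0$ their quadratic parts lie in the span of $O(L)$ products of linear forms.

**Fact 6** (Mulmuley, 1987). Let $B$ be a symmetric $\nu\times\nu$ matrix over any field, let $y$ be an indeterminate, and put $D_y=\operatorname{diag}(1,y,\dots,y^{\nu-1})$. Then $\det(I-tD_yB)$ has degree $\operatorname{rank}B$ in $t$.

## 3. The product with a writable matrix

### 3.1. An algorithm for every amount of memory

Let $s_0$ be the number of extra registers used in Facts 1 and 2, increased to at least $2$. Algorithm 1 spends the other registers on part of the result, and factors only the block that remains.

> **Algorithm 1.** `OverMV`$(A,x,s)$
>
> **Data:** an $n\times n$ matrix $A$, a vector $x$, and $s\ge s_0$ extra registers.
> **Ensures:** $x\leftarrow Ax$, and $A$ is restored.
>
> 1. Put $\rho=n-s+s_0$. Split $x=(x_1,x_2)$ with $x_1$ of length $\rho$, and split $A$ accordingly.
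> 2. Store $y=A_{21}x_1+A_{22}x_2$ in $s-s_0$ extra registers.
> 3. Overwrite $A_{11}$ with its decomposition $CUP$.
> 4. Perform $x_1\leftarrow Px_1$, then $x_1\leftarrow Ux_1$, then $x_1\leftarrow Cx_1$.
> 5. Undo step 3.
> 6. Perform $x_1\leftarrow x_1+A_{12}x_2$ and $x_2\leftarrow y$.

*Proof of Theorem 1(1).* A triangular matrix is applied in place one row at a time, from the top if it is upper triangular and from the bottom otherwise. Hence steps 2, 4 and 6 cost $O(n^2)$. Steps 3 and 5 cost $O(\rho^\tau)$ by Fact 2. The output is $(A_{11}x_1+A_{12}x_2,\,y)=Ax$. ∎

### 3.2. Divisions that cannot be avoided

In this subsection the vector may be replaced by an $n\times m$ matrix $B$, for any $m\ge1$. We put $N=n^2+nm$.

**Proposition 1.** *Suppose that a straight-line program with $N+s$ registers turns $(A,B)$ into $(A,AB)$ and runs at $p=(A_0,B_0)$. Then $A_0$ has corank at most $s+1$.*

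*Proof.* Let $\kappa$ be the corank of $A_0$, and assume $\kappa\ge1$. Append $s$ instructions that clear the extra registers, and let $T$ be the resulting length. All register contents are rational functions that are regular at $p$. Let $J_t$ be their $(N+s)\times N$ Jacobian matrix at $p$ after $t$ instructions.

By the chain rule, $\ker J_t\subseteq\ker J_{t+1}$. The two matrices differ in at most one row, so the dimension of the kernel grows by at most one. At the start $\ker J_0=0$. At the end
$$J_T(E,V)=(E,\;EB_0+A_0V,\;0),$$
so $\ker J_T=\{(0,V):A_0V=0\}$ and $\operatorname{rank}J_T=N-\kappa m$. Consequently there is a time $t$ at which $\ker J_t$ is a line, spanned by some $(0,V)$ with $V\ne0$.

Let $q\in F^{N+s}$ be the register contents at time $t$ on input $p$. The remaining instructions define a rational map of the $N+s$ registers, regular at $q$. Let $D$ be its Jacobian matrix at $q$. Since $DJ_t=J_T$,
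$$\dim\ker D\ \ge\ \operatorname{rank}J_t-\operatorname{rank}J_T=\kappa m-1.\tag{1}$$

We now bound the rank of $D$ from below. Take any $E\in F^{n\times n}$, and execute the program over the ring $F[\alpha,\beta]/(\alpha^2,\beta^2)$ on the input
$$(A_0+\beta E,\ B_0+\alpha V).$$
Every divisor is a unit, because the program runs at $p$. Since $J_t(0,V)=0$, the registers at time $t$ hold $q+\beta u+\alpha\beta w$ for some vectors $u,w$ over $F$. The ideal $(\beta)$ has square zero, so the coefficient of $\alpha\beta$ in the final registers is $Dw$. By correctness of the program, this coefficient is $(0,EV,0)$.

The image of $D$ therefore contains the image of $J_T$ and all the vectors $(0,EV,0)$. A vector $(0,W,0)$ lies in the image of $J_T$ exactly when every column of $W$ lies in the image of $A_0$. As $E$ varies, $E$ times a nonzero column of $V$ ranges over all of $F^n$. Hence the vectors $(0,EV,0)$ span a space of dimension at least $\kappa$ modulo the image of $J_T$, and
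$$\operatorname{rank}D\ \ge\ N-\kappa m+\kappa.\tag{2}$$
The matrix $D$ has $N+s$ columns. Adding (1) and (2) gives $N+s\ge N+\kappa-1$. ∎

**Proposition 2.** *Let $F$ be infinite and $s\le n-2$. Suppose that a straight-line program of length $T$ with $N+s$ registers turns $(A,B)$ into $(A,AB)$. Then some nonzero polynomial $f\in F[A]$ vanishes on all matrices of rank at most $n-s-2$ and has a division-free circuit with at most $3T$ multiplications.*

*Proof.* Put $\rho=n-s-2$, and let $\mathfrak p$ be the ideal of polynomials in $F[A,B]$ that vanish whenever $\operatorname{rank}A\le\rho$. Since $F$ is infinite, $\mathfrak p$ is the kernel of the substitution $A\mapsto YW$, where $Y$ and $W$ are matrices of indeterminates of sizes $n\times\rho$ and $\rho\times n$. Thus $\mathfrak p$ is prime.

Simulate the program on pairs consisting of a numerator and a denominator, without simplifying fractions. This takes at most three multiplications per instruction. Every denominator is a product of numerators of earlier divisors.

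Suppose that no divisor has its numerator in $\mathfrak p$. Then the product of these numerators is not in $\mathfrak p$, so it is nonzero at some $(A_0,B_0)$ with $\operatorname{rank}A_0\le\rho$. The program runs at that point, and $A_0$ has corank at least $s+2$. This contradicts Proposition 1.

Some divisor therefore has a numerator $g\in\mathfrak p$. We have $g\ne0$, since the program never divides by the zero function. Choose $B_0$ with $g(A,B_0)\ne0$, and let $f=g(A,B_0)$. ∎

*Proof of Theorem 1(2).* Each entry of $A$ must be an operand of some instruction, so $T(n,s)\ge n^2/2$. This suffices if $n-s<9$. Otherwise apply Proposition 2 with $m=1$, then Fact 4 with $r=n-s-1$, and then Fact 3. We obtain
$$3\,T(n,s)=\Omega\bigl(\underline R(\lfloor r/4\rfloor)\bigr)=\Omega\bigl((n-s)^\omega\bigr).\qquad∎$$

### 3.3. Jacobian determinants and arbitrary characteristic

In characteristic $p$, the polynomial of Proposition 2 could be a $p$th power, and the proof of Fact 4 does not apply. We use a different argument, which extracts $\det A$ itself.

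If every instruction has an invertible Jacobian matrix and there are no extra registers, then the Jacobian of the program can be inverted step by step. This is known in automatic differentiation (Pearlmutter and Siskind, 2024). A perturbation lets us handle extra registers and instructions that erase data.

**Proposition 3.** *Let $\Pi$ be a straight-line program of length $T$ with $N+s$ registers, $s\ge1$, and possibly read-only inputs $a$. Suppose that it replaces $y\in F^N$ by $\Phi(a,y)$, and that $\Delta=\det(\partial\Phi/\partial y)\ne0$. Then a straight-line program $\Pi'$ over $F(\varepsilon)$, of length $O(sT+s^3)$, computes some $d\in F(a,y)[\varepsilon]$ with $d|_{\varepsilon=0}=\Delta$. Moreover:*

- *the coefficients of $d$ are regular wherever $\Pi$ runs;*
- *$\Pi'$ follows $\Pi$ instruction by instruction, reading the same read-only inputs at each step and keeping $(s+1)(N+s)+O(1)$ values, and it ends with a phase that reads no input.*

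*Proof.* Let $E_t$ be the Jacobian matrix of the $t$th instruction with respect to the $N+s$ registers, evaluated at their current contents. It differs from the identity only in the row $i$ of the register that is written. That row has at most two nonzero entries, which can be computed from the operands in $O(1)$ operations. Let $g_t$ be its diagonal entry, and put
$$\widehat E_t=E_t+\varepsilon\,e_ie_i^{\mathsf T},\qquad G=\widehat E_T\cdots\widehat E_1.$$
Then $\det G=\prod_t(g_t+\varepsilon)\ne0$.

Let $G_{11}$ be the leading $N\times N$ block of $G$, and put $d=\det G_{11}$. This is a polynomial in $\varepsilon$ whose coefficients are regular wherever $\Pi$ runs. By the chain rule, its value at $\varepsilon=0$ is $\Delta$. Jacobi's identity for complementary minors gives
$$d=\det G\cdot\det\,(G^{-1})_{22},$$
where $(G^{-1})_{22}$ is the trailing $s\times s$ block of $G^{-1}$.

The program $\Pi'$ executes $\Pi$ while maintaining the product of the $g_t+\varepsilon$ and the $s\times(N+s)$ matrix
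$$W_t=[\,0\ \ I_s\,]\,\widehat E_1^{-1}\cdots\widehat E_t^{-1}.$$
An update divides column $i$ by $g_t+\varepsilon$ and subtracts multiples of it from at most two other columns. It costs $O(s)$.

The last $s$ columns of $W_T$ form $(G^{-1})_{22}$, which is nonsingular because $d\ne0$. Gaussian elimination, with a fixed order of pivots that are nonzero rational functions, finds its determinant in $O(s^3)$ operations. ∎

*Proof of Theorem 1(3).* We may assume $n\ge6$. The map $(A,x)\mapsto(A,Ax)$ has Jacobian determinant $\det A$. Apply Proposition 3, and choose a point $(A_1,x_1)$ over $F$ at which $\Pi$ and $\Pi'$ both run and $\det A_1\ne0$.

Let $X,Y,Z$ be matrices of indeterminates of order $m=\lfloor n/3\rfloor$. Substitute $x=x_1$ and
$$A=A_1\begin{bmatrix}I&X&0&0\\0&I&Y&0\\Z&0&I&0\\0&0&0&I_{n-3m}\end{bmatrix}.$$
This substitution is affine, so it adds no operation counted in Fact 5. The function $d$ becomes a power series in $X,Y,Z$ with coefficients in $F[\varepsilon]$. At $\varepsilon=0$ it equals $\det A_1\cdot\det(I+XYZ)$, whose trilinear part is $\det A_1\cdot\operatorname{tr}(XYZ)$.

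By Fact 5, the trilinear part of $d$ has rank $O(sT+s^3)$ over $F(\varepsilon)$. By the definition of border rank, $\underline R(m)=O(sT+s^3)$. Fact 3 now gives $sT+s^3\ge c'n^\omega$ for an absolute constant $c'>0$.

If $s^3\le c'n^\omega/2$, the claim follows. Otherwise $n^\omega/s=O(n^{2\omega/3})=O(n^2)$, and the bound $T\ge n^2/2$ suffices. ∎

## 4. The product with a read-only matrix

### 4.1. A lower bound independent of $\omega$

Proposition 3 turns an in-place product into a determinant computation with little memory. To bound the latter we combine two known methods. One is the Hessian bound on information transfer of Abelson (1980). The other is the partition of an oblivious computation into segments (Alon and Maass, 1988), with the random colouring used by Beame et al. (2001).

*Proof of Theorem 2.* Consider a straight-line program of length $T$, and put $\kappa=\lceil T/n^2\rceil$. We may assume that $n$ is large and that $\kappa\le\log_2n$. Apply Proposition 3 with $y=x$ and $a=A$. We get a program $\Pi'$ that computes $d$, with $d|_{\varepsilon=0}=\det A$, and keeps $\mu=O(n^{2-\delta})$ values.

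*Separating two sets of entries.* Cut the original program into $\ell=32\kappa^2$ segments of at most $n^2/(32\kappa)+1$ instructions each. Every entry of $A$ is read at least once, and there are at most $2\kappa n^2$ reads in total. So at least $n^2/2$ entries are read at most $4\kappa$ times. Call these entries *rare*.

The segments that read a given rare entry read at most $n^2/4+8\kappa\le3n^2/8$ entries altogether. Hence at least $n^4/16$ ordered pairs of rare entries share no segment.

Colour the segments red or blue, independently and uniformly. Let $\mathcal X$ be the set of entries read only in red segments, and $\mathcal Y$ the set of those read only in blue segments. Each pair just counted belongs to $\mathcal X\times\mathcal Y$ with probability at least $2^{-8\kappa}$. We can therefore fix a colouring with
$$|\mathcal X|\,|\mathcal Y|\ \ge\ 2^{-8\kappa-4}n^4.\tag{3}$$

*The mixed Hessian has small rank.* Cut $\Pi'$ at the corresponding places. Let $\sigma_i=\varphi_i(\sigma_{i-1},A)$ be the $\mu$ values kept after segment $i$. Let $\lambda_i$ be the gradient of the rest of the computation with respect to these values. For $e\in\mathcal X$, the chain rule gives
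$$\frac{\partial d}{\partial a_e}=\sum_{i\text{ red}}\lambda_i\cdot\frac{\partial\varphi_i}{\partial a_e}(\sigma_{i-1},A).$$
For red $i$, the map $\varphi_i$ involves no entry of $\mathcal Y$. These derivatives thus depend on $\mathcal Y$ only through the at most $2\ell\mu$ coordinates of the $\lambda_i$ and $\sigma_{i-1}$. It follows that the $\mathcal X\times\mathcal Y$ block of the Hessian of $d$ has rank at most $2\ell\mu$. Its entries are polynomials in $\varepsilon$, so the same bound holds for the Hessian of $\det A$.

*The mixed Hessian has large rank.* Writing $A^{-1}=(b_{ij})$, we have
$$\frac{\partial^2\det A}{\partial a_{ij}\,\partial a_{kl}}=\det A\cdot(b_{ji}b_{lk}-b_{jk}b_{li}).$$
The first term is a matrix of rank one. Specialize $A^{-1}$ to the matrix of a permutation $\pi$, with $b_{j,\pi(j)}=1$. The second term becomes the matrix of the bijection $(i,j)\mapsto(\pi(j),\pi^{-1}(i))$. The rank of its $\mathcal X\times\mathcal Y$ block is the number of elements of $\mathcal X$ that are sent into $\mathcal Y$.

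For a uniformly random $\pi$, the pair $(i,j)$ is sent to a given $(k,l)$ with $k\ne i$ and $l\ne j$ with probability $1/(n(n-1))$. For each $(i,j)$ this excludes at most $2n$ pairs $(k,l)$. So for some $\pi$ the block of the Hessian has rank at least $|\mathcal X||\mathcal Y|/n^2-2n-1$.

Comparing the two bounds and using (3), we find
$$2^{-8\kappa-4}n^2\le2\ell\mu+2n+1=O(n^{2-\delta}\log^2n).$$
Hence $8\kappa\ge\delta\log_2n-O(\log\log n)$. ∎

### 4.2. The characteristic polynomial in sublinear space

**Definition 2.** A routine is *light* if it runs in deterministic polynomial time with $O(1)$ field registers and $O(\log n)$ bits of its own. It may also *borrow* some cells, which have arbitrary contents and must be restored when it returns.

Borrowed cells are the catalytic memory of Buhrman et al. (2014). A routine may call another routine that borrows the same cells at any moment, since the call leaves them unchanged. Light routines can therefore be nested to any constant depth.

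We evaluate matrix formulae by the register method of Ben-Or and Cleve (1992). Related blockwise uses of borrowed memory appear in Chmel et al. (2026) and Chakraborty et al. (2026). The method takes polynomial time only for formulae of logarithmic depth. Inverting a $k\times k$ block matrix to precision $\nu$ by repeated squaring has depth $O(\log k\log\nu)$, which allows only a constant number of blocks.

We obtain depth $O(k+\log\nu)$ by running the Newton iterations of all the block pivots concurrently. This allows $k=\log\nu$ blocks. The schedule was suggested by the treatment of nested fixed points in quasi-polynomial algorithms for parity games (Calude et al., 2017).

**Proposition 4.** *Fix an integer $K\ge1$. Let $\nu\ge2$ and $k=\lceil\log_2\nu\rceil$, and suppose that an element $\gamma\in F$ of multiplicative order greater than $27\nu^7$ is given. Let $B$ be a $\nu\times\nu$ matrix whose entries are supplied by a light routine. Then a light routine computes any coefficient of $\det(I-tB)$ while borrowing $3b$ cells, where $b=\lceil\nu/(Kk)\rceil$. The routine for the entries may borrow the same cells.*

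*Proof.* Let $B_j$ be the leading $j\times j$ submatrix of $B$. We follow Chistov (1985), and start from the identity
$$\bigl((I-tB_j)^{-1}\bigr)_{jj}=\frac{\det(I-tB_{j-1})}{\det(I-tB_j)}.\tag{4}$$

*A shallow formula for (4).* Pad $B_j$ with leading zero rows and columns to order $kKb$. View $H=I-tB_j$ as a $k\times k$ array of blocks of order $Kb$. Block elimination over $F[[t]]$ is given by $S^0_{uv}=H_{uv}$ and
$$G^h=(S^{h-1}_{hh})^{-1},\qquad S^h_{uv}=S^{h-1}_{uv}-S^{h-1}_{uh}\,G^h\,S^{h-1}_{hv}\quad(u,v>h).$$
Every pivot block is congruent to $I$ modulo $t$. The matrix $G^k$ is the trailing block of $H^{-1}$, so its last entry is (4).

For $0\le e\le k+1$, define polynomial matrices by $S^{0,e}_{uv}=H_{uv}$, $G^{h,0}=I$, and
$$\begin{aligned}
G^{h,e}&=2\,G^{h,e-1}-G^{h,e-1}\,S^{h-1,e}_{hh}\,G^{h,e-1}&&(e\ge1),\\
S^{h,e}_{uv}&=S^{h-1,e}_{uv}-S^{h-1,e}_{uh}\,G^{h,e}\,S^{h-1,e}_{hv}&&(h\ge1).
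\end{aligned}\tag{5}$$
By induction they agree with $G^h$ and $S^h_{uv}$ modulo $t^{2^e}$. For the first line this follows from the identity $2G'-G'SG'=G-(G-G')S(G-G')$, valid when $G=S^{-1}$.

Give $G^{h,e}$ the height $2h-1+e$, and $S^{h,e}_{uv}$ the height $2h+e$. Each matrix defined in (5) has the form $W_1+W_2-XYZ$, where $W_2$ may be zero and all the operands have smaller height. The matrix $G^{k,k+1}$ has height $3k$, and hence degree at most $3^{3k}\le27\nu^5$. Its last entry $g_j(t)$ agrees with (4) modulo $t^{\nu+1}$.

*Evaluating $g_j$ at a point $\theta$.* Regard the borrowed cells as three vectors $v_1,v_2,v_3\in F^b$. Cut each matrix in (5), evaluated at $\theta$, into $K\times K$ sub-blocks of order $b$. For each sub-block $X_{\alpha\beta}$ and each pair $i\ne i'$, we construct a procedure that performs
$$v_i\leftarrow v_i\pm X_{\alpha\beta}\,v_{i'}$$
and leaves the other two vectors unchanged.

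For $H_{uv}$ and $I$ this is a direct loop over the entries. Sums are handled term by term. For a product we use $(XY)_{\alpha\beta}=\sum_\eta X_{\alpha\eta}Y_{\eta\beta}$. If $l$ is the third index, each term is handled by the four calls
$$v_i\leftarrow v_i\mp X_{\alpha\eta}v_l,\quad v_l\leftarrow v_l+Y_{\eta\beta}v_{i'},\quad v_i\leftarrow v_i\pm X_{\alpha\eta}v_l,\quad v_l\leftarrow v_l-Y_{\eta\beta}v_{i'}.$$

A matrix $W_1+W_2-X(YZ)$ thus needs at most $2+K(2+8K)\le12K^2$ calls of smaller height. The total number of calls is $O((12K^2)^{3k})$, which is polynomial in $\nu$. The stack records only which call is in progress at each level. This takes $O(k)$ bits, and all other parameters are recomputed from it.

Let $X$ be the last sub-block of $G^{k,k+1}(\theta)$. Perform $v_1\leftarrow v_1+Xv_2$, record the change in the last entry of $v_1$, and undo the operation. Repeat with the last entry of $v_2$ temporarily increased by one. The difference of the two recorded changes is $g_j(\theta)$.

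*Recovering the coefficients.* Put $g=\prod_{j=1}^\nu g_j$ and $\chi=\sum_{i=0}^\nu(1-g)^i$. By (4), $\chi\equiv\det(I-tB)\pmod{t^{\nu+1}}$. The degree of $\chi$ is at most $D=27\nu^7$, and a light routine evaluates $\chi$ at any point.

To find the coefficient $\chi_r$ of $t^r$, write
$$\Lambda(z)=\prod_{0\le i\le D,\ i\ne r}(z-\gamma^i)=\sum_l\lambda_lz^l.$$
Then $\sum_l\lambda_l\,\chi(\gamma^l)=\chi_r\Lambda(\gamma^r)$, and $\Lambda(\gamma^r)\ne0$. The $q$-binomial theorem gives the coefficients of $\prod_{i=0}^D(z-\gamma^i)$ one after another, from the top, using $O(1)$ registers. Synthetic division by $z-\gamma^r$ then produces $\lambda_D,\dots,\lambda_0$ in turn. ∎

### 4.3. The CUP decomposition and the in-place product

**Proposition 5.** *Under the assumptions of Proposition 4 with $\nu=2n$, let $A$ be a read-only $n\times n$ matrix. Light routines borrowing the same $3b$ cells compute the row rank profile of $A$ and any entry of the factors of a fixed decomposition $A=CUP$.*

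*Proof.* After padding with zeros, Proposition 4 gives the determinant of any matrix of order at most $n$ whose entries come from a light routine.

It also gives the rank of any leading submatrix $M$ of $A$. Pad $M$ to order $n$ and apply Fact 6 to $\left[\begin{smallmatrix}0&M\\M^{\mathsf T}&0\end{smallmatrix}\right]$. The leading coefficient in $t$ has degree less than $\nu^2$ in $y$. Hence $2\operatorname{rank}M$ is the largest degree in $t$ obtained for $y\in\{1,\gamma,\dots,\gamma^{\nu^2}\}$.

Let $\rho(i,j)$ be the rank of the leading $i\times j$ submatrix of $A$. The row rank profile $i_1<\dots<i_r$ consists of the indices with $\rho(i,n)>\rho(i-1,n)$. Let $j_a$ be the least $j$ with $\rho(i_a,j)>\rho(i_a-1,j)$. The pairs $(i_a,j_a)$ are the pivots of the rank profile matrix of Dumas et al. (2017).

The difference $\rho(i,j)-\rho(i-1,j)$ lies in $\{0,1\}$ and is nondecreasing in $j$. By induction, the first $i_a$ rows have column rank profile $\{j_1,\dots,j_a\}$. Consequently
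$$\Delta_a=\det A[i_1,\dots,i_a;\ j_1,\dots,j_a]\ne0.$$
Put $\Delta_0=1$, and let $j_{r+1}<\dots<j_n$ be the remaining columns. Each of these indices can be found by a light routine from ranks.

Define $P$ by $(Px)_a=x_{j_a}$. Elimination with the pivots $(i_a,j_a)$ gives $A=CUP$, where for $a\le r$
$$C_{ia}=\frac{\det A[i_1,\dots,i_{a-1},i;\ j_1,\dots,j_a]}{\Delta_{a-1}},\qquad U_{al}=\frac{\det A[i_1,\dots,i_a;\ j_1,\dots,j_{a-1},j_l]}{\Delta_a}.$$
The other columns of $C$ are zero, and the other rows of $U$ are those of the identity. For $i<i_a$, row $i$ is spanned by rows $i_1,\dots,i_{a-1}$, so $C_{ia}=0$. Thus $C$ is in column echelon form. Each of the displayed determinants is computed by Proposition 4, with nested calls to find its row and column indices. ∎

> **Algorithm 2.** `ReadOnlyMV`$(A,x)$
>
> **Data:** a read-only $n\times n$ matrix $A$ and a vector $x$.
> **Ensures:** $x\leftarrow Ax$.
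>
> Every entry of $P$, $U$ and $C$ is recomputed when needed by Proposition 5, borrowing the cells of $x$.
>
> 1. For each index that is least in its cycle of $P$, rotate the entries of $x$ along that cycle.
> 2. For $a=1,\dots,n$, perform $x_a\leftarrow x_a+\sum_{l>a}U_{al}x_l$.
> 3. For $i=n,\dots,1$, perform $x_i\leftarrow C_{ii}x_i+\sum_{a<i}C_{ia}x_a$.

*Proof of Theorem 3.* Put $\nu=2n$ and $k=\lceil\log_2\nu\rceil$. In characteristic zero, take $\gamma=2$ and $d=1$.

Over $\mathbb F_q$, let $d$ be least with $q^d-1>27\nu^7$. Then $d\le13k$ and $q^d=n^{O(1)}$. Exhaustive search constructs $\mathbb F_{q^d}$ and a generator $\gamma$ of its multiplicative group in polynomial time with $O(\log n)$ bits. Any $d$ borrowed cells over $\mathbb F_q$ serve as one cell over $\mathbb F_{q^d}$.

With $K=100$, Proposition 5 borrows
$$3d\left\lceil\frac{2n}{Kk}\right\rceil\le0.78\,n+39k$$
cells of $F$. This is at most $n$ once $n$ exceeds an absolute constant, and smaller instances fit in $O(1)$ registers. Hence Algorithm 2 can be carried out. Each call restores $x$, so the algorithm applies $P$, $U$ and $C$ in turn. If $A$ is invertible, then so is $C$, and undoing the three steps in reverse order applies $A^{-1}$. This proves part 1.

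Under the assumptions of part 2 we have $d=O(1)$. Propositions 4 and 5 then use $O(n/\log n)$ cells. ∎

## 5. Discussion

Table 1 summarizes the bounds. Here $\tau$ is any constant greater than $\omega$, and $O(1)$ stands for a sufficiently large constant. The first row shows why preserving $A$ matters. If $A$ may be destroyed, each entry of $Ax$ can be stored in the row that produced it.

| Matrix $A$ | Extra registers | Lower bound | Upper bound | Field |
|---|---|---|---|---|
| may be destroyed | $O(1)$ | $n^2$ | $n^2$ | infinite |
| must be restored | $s_0\le s\le n$ | $n^2+(n-s)^\omega$ | $n^2+(n-s)^\tau$ | characteristic 0 |
| must be restored | $O(1)$ | $n^\omega$ | $n^\tau$ | infinite |
| read-only | $O(1)$ | $n^\omega+n^2\log n$ | $n^{O(1)}$ | characteristic 0 |

*Table 1. Cost of replacing $x$ by $Ax$, up to constant factors.*

### 5.1. Comparison with `InPlaceMM`

Proposition 2 holds for any number of columns. In characteristic zero, the update $B\leftarrow AB$ with $s\le n$ extra registers therefore costs $\Omega((n-s)^\omega)$, however thin $B$ is.

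JPS call an algorithm in-place even if its products $C\leftarrow\alpha AB+\beta C$ on disjoint blocks use unlimited workspace. Theorem 1(2) survives this convention, with $s+1$ in place of $s$, provided that the product routine is division-free and its operations are counted. Indeed, replacing each product by the classical loop requires one more register and changes no divisor. So Proposition 1 still restricts the points at which the program runs. The simulation in Proposition 2 is then applied to the original program.

### 5.2. Limits of the results

The lower bounds concern algebraic algorithms over infinite fields. They cover algorithms for a finite field that remain valid over its algebraic closure, such as those of JPS. They do not cover methods that depend on a particular finite field or on the bits of its elements.

In positive characteristic we determine the exponent only for $s=n^{o(1)}$. Proposition 2 holds for all $s\le n-2$, so an analogue of Fact 4 would give the full tradeoff.

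Theorem 1 is an equivalence, valid for every value of $\omega$. It shows that the in-place product has a larger exponent than the ordinary one precisely if $\omega>2$. The separation in Theorem 2 needs no such hypothesis, but it is only logarithmic. The running time in Theorem 3 is a polynomial of large degree, which we have not tried to reduce.

## 6. Conclusion

We have established the following about replacing $x$ by $Ax$.

1. If $A$ must be restored, then over every infinite field the in-place product has the same exponent as matrix multiplication.
2. In characteristic zero, the cost with $s_0\le s\le n$ extra registers is $n^2+(n-s)^\omega$, up to an arbitrarily small increase of the exponent. Factoring a single block of $A$ attains it.
3. If $A$ is read-only, the in-place product needs superquadratic time over infinite fields. It can still be done in polynomial time in characteristic zero and over finite fields of polynomial size.

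The exponent of the read-only problem remains open, as does the full tradeoff in positive characteristic.
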